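# PATHS AND LOOPS FOR SYSTEMS OF NEARLY PIECEWISE LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the shape of the set of solutions of $F(x)=c$, where $F$ maps a polyhedron in $R^{n+1}$ into $R^n$. Eaves and Scarf [7, Theorems 3.3 and 3.4] proved that if $F$ is piecewise linear, then for almost every $c$ the solutions form a finite disjoint union of paths and loops. We extend their theorem and their index theory to a class of Lipschitz mappings whose Jacobian may jump on a dense set and have infinite variation.

We assume that for each $\epsilon>0$ the polyhedron can be cut into finitely many pieces, of finite total surface area, on each of which the Jacobian is within $\epsilon$ of a constant. Let $S(\epsilon)$ be the infimum of this area. For a piecewise linear mapping $S$ is bounded. Our main result, Theorem 3.4, estimates the measure of the exceptional values $c$ for every Lipschitz mapping with $S$ finite. Among its consequences are these:

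1. If $\liminf_{\epsilon\to0}\epsilon S(\epsilon)=0$, then for almost every $c$ the solutions form a finite disjoint union of paths and loops.
2. If $\liminf_{\epsilon\to0}\epsilon^2S(\epsilon)=0$, then for almost every $c$ each component of the solution set is a path, a loop or a point. The paths are finite in number, and each joins two boundary solutions of opposite index.

The first growth condition cannot be weakened at all, and when $n\ge2$ neither can the second (Theorem 6.3).

The first conclusion is classical for $C^2$ mappings (Milnor [10]). It is known for $C^{1,1}$ mappings (Bates [5]), for piecewise smooth mappings (Alexander, Li and Yorke [3]), for mappings with second derivatives in the Lorentz space $L^{(n+1)/2,1}$ (Korobkov and Kristensen [9]) and, when $n=1$, for functions whose gradient has bounded variation (Bourgain, Korobkov and Kristensen [6]). The closest predecessor of the second is due to Alberti, Bianchini and Crippa [1]. They proved that the components of almost every level set are points or simple curves if $F$ is $C^{1,1/2}$, or if $n=1$ and $F$ is Lipschitz. They also showed that for $n=2$ the exponent $1/2$ cannot be lowered. Theorem 3.4 gives the first conclusion, in every dimension, for Lipschitz mappings with a Jacobian of bounded variation, and the second for the sum of such a mapping and a $C^{1,1/2}$ mapping. In general it requires neither bounded variation nor a modulus of continuity.

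Several ideas are borrowed. Estimating critical values by the perimeter of a set where the gradient is small is the planar method of Pavlica and Zajíček [13] and of [6]. The use of Moore's theorem on triods comes from [1]. The iteration in Lemma 3.7 is modelled on De Giorgi's density estimates, and our counterexamples descend from those of Whitney [14], Kaufman [8] and [1].

We treat only Lipschitz mappings on compact polyhedra, so the non-Lipschitz cases of [6] and [9] are not covered. In view of [1], the second conclusion is new only for $n\ge2$.

## 2. Nearly Piecewise Linear Mappings of Polyhedra

As in [7], a polyhedron $P$ is a finite union of compact convex polyhedra of dimension $n+1$ in $R^{n+1}$, with disjoint interiors. We call these its cells. Unless otherwise stated, $F:P\to R^n$ has Lipschitz constant $L>0$ and has been extended to $R^{n+1}$ with the same constant. Its Jacobian $DF$ exists almost everywhere.

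We write $|X|$ for outer Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, $B(x,r)$ for an open ball and $\|A\|$ for the operator norm. The letter $C$ denotes constants depending only on $n$. A set $E$ of finite perimeter has reduced boundary $\partial^*E$, and $\operatorname{per}E=\mathcal H^n(\partial^*E)$.

**2.1. [Definition]** An *$\epsilon$-subdivision* is a partition of $P$ into finitely many sets $E_i$ of positive measure and finite perimeter, called pieces, together with matrices $A_i$ such that $\|DF-A_i\|\le\epsilon$ almost everywhere in $E_i$. Its *area* is $\sum_i\operatorname{per}E_i$, and $S(\epsilon)$ is the infimum of these areas. The mapping is *nearly piecewise linear* if $S(\epsilon)<\infty$ for every $\epsilon>0$.

Piecewise linear mappings qualify, and so do all $C^1$ mappings. Two things can go wrong in this class, even for an open set of values: small loops can accumulate, and distinct strands of the solution set can run together. We shall see that, for almost every value, the first requires the Jacobian to lose rank, and the second requires it to lose rank by at least two.

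Let $s_1(A)\le\dots\le s_n(A)$ be the singular values of an $n\times(n+1)$ matrix in *increasing* order, and put $s_{n+1}=\infty$. Then $s_j(A)$ is the distance from $A$ to the matrices of rank at most $n-j$. Where $s_j(DF)\le\epsilon$, the mapping multiplies $n$-dimensional area by at most $L^{n-j}\epsilon^j$. This motivates the next definition.

**2.2. [Definition]** A *$(j,\epsilon)$-enclosure* is a set $W\subset P$ of finite perimeter such that $s_j(DF)\le\epsilon$ almost everywhere in $W$, while $s_j(DF)$ exceeds some positive constant almost everywhere in $P\setminus W$. Let $w_j(\epsilon)$ be the infimum of $\operatorname{per}W$ over these sets, and let
$$\omega_j=\liminf_{\epsilon\to0}\ \epsilon^jw_j(\epsilon),\qquad j=1,\dots,n .$$

**2.3. [Definition]** A *path* is an arc of finite length in $P$ which meets $\partial P$ exactly in its two ends. A *loop* is a simple closed curve of finite length in the interior of $P$. A *triod* is a union of three arcs which share one end and are otherwise disjoint.

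We shall use the following standard facts. For (A) to (D) see [4, Chapters 2 and 3].

(A) Let $E$ have finite perimeter. At each $x\in\partial^*E$ the sets $(E-x)/r$ converge locally in measure to a half-space as $r\to0$. At $\mathcal H^n$-almost every other point $E$ has density $0$ or $1$. Countably many $C^1$ hypersurfaces cover $\mathcal H^n$-almost all of $\partial^*E$. For any $C^1$ hypersurface $\Gamma$, the half-space is bounded by the tangent space of $\Gamma$ at $\mathcal H^n$-almost every point of $\Gamma\cap\partial^*E$. The divergence theorem holds on $E$ for Lipschitz vector fields.

(B) For every ball $B$,
$$\min(|B\cap E|,|B\setminus E|)\le C\,\mathcal H^n(B\cap\partial^*E)^{(n+1)/n}.$$
The total variation of a function $g$ equals $\int\operatorname{per}\{g>t\}\,dt$. If $g$ has compact support, its norm in $L^{(n+1)/n}$ is at most $C$ times its total variation.

(C) $F$ carries $\mathcal H^n$-null sets to null sets. Its restriction to a $C^1$ hypersurface is differentiable $\mathcal H^n$-almost everywhere, and the points where that derivative is singular have a null image. For measurable $X$,
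$$\int\mathcal H^1(X\cap F^{-1}(c))\,dc=\int_Xs_1(DF)\cdots s_n(DF)\,dx .$$

(D) If $\nu$ is a finite measure on $R^n$, the set of $c$ such that $\nu(B(c,r))\ge tr^n$ for some $r>0$ has measure at most $C\nu(R^n)/t$.

(E) A disjoint family of triods in the plane is countable [11]. A continuum of finite length is a Lipschitz image of an interval [2], and hence locally connected. A locally connected continuum containing no triod is a point, an arc or a simple closed curve [12, Chapter 8].

## 3. The Main Theorem

We first need a notion of regular value which does not presuppose a continuous derivative. By a *hinge* we mean a continuous map $T:R^{n+1}\to R^n$ which is linear on each side of a hyperplane $H$ through the origin, and is one-to-one on $H$. A linear map of rank $n$ is a hinge.

**3.1. [Definition]** A solution $x$ of $F(x)=c$ is *regular* if there is a hinge $T$, with hyperplane $H$, such that

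(i) $F(y)=c+T(y-x)+o(|y-x|)$ as $y\to x$ in $P$;

(ii) $T(y-x)-T(z-x)=o(|y-z|)$ as distinct *solutions* $y,z$ tend to $x$;

(iii) if $x\in\partial P$, then near $x$ the polyhedron is a half-space bounded by $x+H$.

The value $c$ is *regular* if all its solutions are regular.

Suppose that $F$ is affine on each cell and that $c$ is regular in the sense of [7], so that no solution lies in a face of dimension less than $n$ of a cell. Then each solution is interior to a cell, or lies in the relative interior of a facet of one or two cells. In the first case the Jacobian has rank $n$, and in the second it is one-to-one along the facet, since otherwise we could move through solutions to a face of dimension less than $n$. Thus (iii) holds, and (i) and (ii) hold without error terms. The theorem of Eaves and Scarf is therefore a case of Theorem 3.3 below.

**3.2. [Lemma]** Let $x$ be a regular solution and $e$ a unit normal to $H$, pointing into $P$ if $x\in\partial P$. Near $x$ the solution set is a graph $\{x+\gamma(t)+te\}$, where $\gamma$ is a Lipschitz function with values in $H$. Here $t$ ranges over an interval $(-h,h)$, or over $[0,h)$ if $x\in\partial P$.

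To prove this, write $T(u+te)=T_0(u-b(t))$ for $u\in H$, where $T_0=T|_H$ is invertible, $b$ is Lipschitz and $b(0)=0$. For two solutions $x+u+te$ and $x+u'+t'e$ close to $x$, (ii) gives
$$|u-u'-b(t)+b(t')|\le\tfrac12(|u-u'|+|t-t'|).$$
Hence $|u-u'|$ is at most a constant times $|t-t'|$. It remains to find a solution for each small admissible $t\ne0$. By (i), the map
$$u\mapsto u-T_0^{-1}(F(x+u+te)-c)$$
equals $b(t)+o(|t|)$ on the ball $|u-b(t)|\le|t|$. It carries this ball into itself, and Brouwer's theorem supplies the solution.

**3.3. [Theorem]** If $c$ is a regular value, $F^{-1}(c)$ is a finite disjoint union of paths and loops.

Indeed, by the lemma $F^{-1}(c)$ is a compact one-dimensional manifold of finite length, whose boundary is its intersection with $\partial P$.

The real question is how many values are regular, and what can be said of the others. Our main theorem addresses both.

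**3.4. [Theorem]** Let $F:P\to R^n$ be nearly piecewise linear, with Lipschitz constant $L$.

(a) Outside a set of measure at most $C\sum_{j=1}^nL^{n-j}\omega_j$, every value $c$ is regular, so that $F^{-1}(c)$ is a finite disjoint union of paths and loops.

(b) For $c$ outside a set of measure at most $C\sum_{j=2}^nL^{n-j}\omega_j$, the components of $F^{-1}(c)$ are finitely many paths, at most countably many loops, and single points. The single points form a set of length zero in the interior of $P$, and all solutions on $\partial P$ are regular.

We prepare the proof by classifying the points of $P$. Put $\delta_k=L/k$ and fix a $\delta_k$-subdivision $\mathcal E_k$ for each $k$. Count $R^{n+1}\setminus P$ as one more piece, without a matrix. Let $\Sigma_k$ be the union of the reduced boundaries of the pieces of $\mathcal E_k$, and let $\Sigma=\bigcup_k\Sigma_k$. Fix countably many $C^1$ hypersurfaces $\Gamma_l$ which cover $\mathcal H^n$-almost all of $\Sigma$.

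The densities of the pieces of $\mathcal E_k$ add up to one. By (A) and (C) we may therefore discard from $P$ an $\mathcal H^n$-null set, including all faces of cells of dimension less than $n$, so that each remaining point $x$ is of one of two kinds.

- An *inner point* lies outside $\Sigma$, and for each $k$ some piece of $\mathcal E_k$ has density one at $x$.
- A *face point* lies in $\Sigma$ and on some $\Gamma_l$. All the $\Gamma_l$ through $x$ have the same tangent space $H$, and the restrictions of $F$ to them are differentiable at $x$. For each $k$ and each side of $x+H$, some piece of $\mathcal E_k$ has density one on that side at $x$.

Every remaining point of $\partial P$ is a face point and satisfies (iii).

At an inner point, any two of the pieces just mentioned overlap in positive measure, so their matrices differ by at most $\delta_k+\delta_{k'}$. These matrices therefore converge to a matrix $A_x$, the $k$-th lying within $\delta_k$ of it, and $x$ is a Lebesgue point of $DF$ with value $A_x$. At a face point we obtain in the same way a matrix $A_x^\pm$ for each side.

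The maps $v\mapsto(F(x+rv)-F(x))/r$ are $L$-Lipschitz, and as $r\to0$ their Jacobians converge locally in $L^1$ to these matrices. By the Arzelà–Ascoli theorem, $F$ is differentiable at an inner point with derivative $A_x$. Likewise (i) holds at a face point, with a continuous $T$ equal to $A_x^\pm$ on the two sides. On $\partial P$ we use only the side in $P$ and take $T$ linear. The restriction $T|_H$ is the derivative of $F$ along $\Gamma_l$. By (C), for almost every $c$ no solution has been discarded, and $T$ is a hinge at each solution which is a face point.

Let $Z_j$ be the set of inner points at which $A_x$ has rank $n-j$.

We also need an elementary estimate. For each $k$ there is $\eta_k\in(0,\frac12)$ with the following property. If a piece of $\mathcal E_k$ with matrix $A$ fills at least the fraction $1-\eta_k$ of $B(y,2|z-y|)$, then
$$|F(z)-F(y)-A(z-y)|\le2\delta_k|z-y|.\tag{3.5}$$
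To see this, put $r=|z-y|$ and $\alpha=\delta_k/(12L)$, and average the $3L$-Lipschitz map $F-A$ over balls of radius $\alpha r$. This changes its values by at most $\delta_kr/4$. On the segment from $y$ to $z$, the Jacobian of the average has norm at most $\delta_k+3L\eta_k(2/\alpha)^{n+1}$, which is at most $3\delta_k/2$ for small $\eta_k$.

For a piece $E$ of $\mathcal E_k$, let $U(E,\rho)$ be the compact set of $y\in P$ such that $E$ fills at least $1-\eta_k$ of $B(y,r)$ for every $r\le\rho$.

**3.6. [Lemma]** For almost every $c$, each solution either is regular or belongs to $Z_1\cup\dots\cup Z_n$. Moreover, if a solution $x$ is an inner point and the piece $E$ has density one at $x$, then for some $\rho>0$ all solutions near $x$ lie in $U(E,\rho)$.

Fix $k$. By (B) there is $\kappa>0$ such that, whenever $\mathcal H^n(\Sigma_k\cap B(y,r))\le\kappa r^n$, each piece of $\mathcal E_k$ fills either at most $\eta_k$ or at least $1-\eta_k$ of $B(y,r)$.

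Let $K$ be a finite union of compact subsets of the sets $\Sigma_k\cap\Gamma_l$. Let $\nu$ be the image under $F$ of $\mathcal H^n$ restricted to $\Sigma_k\setminus K$. We can choose $K$ to make the mass of $\nu$ arbitrarily small. By (D), for almost every $c$ there is therefore a choice of $K$ such that $\nu(B(c,Lr))\le\kappa r^n$ for all $r$.

If $y$ is a solution, then $F(B(y,r))\subset B(c,Lr)$. So the alternative above holds in every ball which is centered at a solution and misses $K$. The fraction filled by a piece varies continuously with the radius, and we conclude:

(∗) *If $y$ is a solution, $B(y,\rho)$ misses $K$, and a piece of $\mathcal E_k$ fills more than half of this ball, then that piece fills at least $1-\eta_k$ of $B(y,r)$ for all $r\le\rho$.*

Almost every $c$ admits such a set $K$ for every $k$.

Suppose the solution $x$ is an inner point, and $E\in\mathcal E_k$ has density one there. Since $x\notin K$, for small $\rho$ the hypotheses of (∗) hold for $E$ and every solution $y\in B(x,\rho)$. This proves the second assertion. By (3.5), solutions $y,z$ near $x$ satisfy $|A_x(z-y)|\le3\delta_k|z-y|$. As $k$ is arbitrary, (ii) holds, and $x$ is regular if $A_x$ has rank $n$.

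Suppose next that $x$ is a face point. Solutions $y$ satisfy $T(y-x)=o(|y-x|)$, and $T$ is one-to-one on $H$. Hence there is $\theta>0$, independent of $k$, such that
$$\operatorname{dist}(y,x+H)\ge2\theta|y-x|$$
for all solutions near $x$. Near $x$, the set $K$ lies in finitely many hypersurfaces tangent to $x+H$ at $x$. So for solutions $y\ne x$ close enough to $x$, the ball $B(y,\theta|y-x|)$ lies on one side of $x+H$, misses $K$, and is more than half filled by the piece of $\mathcal E_k$ belonging to that side.

Now let $y,z$ be distinct solutions near $x$. If $2|z-y|\le\theta|y-x|$, then (∗) and (3.5) give
$$|T(y-x)-T(z-x)|=|A_x^\pm(y-z)|\le3\delta_k|y-z| .$$
Otherwise $|y-x|$ and $|z-x|$ are at most $(1+2/\theta)|y-z|$, and the left side is $o(|y-z|)$ by (i). Thus (ii) holds and $x$ is regular. This proves the lemma.

The next lemma takes the place of Sard's theorem.

**3.7. [Lemma]** $|F(Z_j)|\le CL^{n-j}\omega_j$ for $j=1,\dots,n$.

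Put $q=n-j$. Fix $k$, write $\delta=\delta_k$, and let $Z_{j,k}$ be the set of $x\in Z_j$ with $s_{j+1}(A_x)\ge3\delta$. Let $\epsilon\le\delta/2$, and let $W$ be a $(j,\epsilon)$-enclosure.

Each $x\in Z_{j,k}$ is a density point of $W$, because it is an interior Lebesgue point of $DF$ with $s_j(A_x)=0$. It is also a density point of some piece $E_i$ of $\mathcal E_k$ with $s_{j+1}(A_i)\ge2\delta$. Fix such a piece, put $E=E_i\cap W$, and let $Z$ be the set of points of $Z_{j,k}$ at which $E$ has density one. We shall show that
$$|F(Z)|\le CL^q\epsilon^j\operatorname{per}E.\tag{3.8}$$

*Step 1. A change of variables.* Choose orthonormal coordinates $x=(x',x'')\in R^q\times R^{j+1}$ and $F=(F',F'')\in R^q\times R^j$ in which $A_i$ is block diagonal, its first block being diagonal with entries $s_{j+1}(A_i),\dots,s_n(A_i)$. Almost everywhere in $E$, the block $M=\partial F'/\partial x'$ has positive determinant and $\|M^{-1}\|\le1/\delta$, and the two off-diagonal blocks of $DF$ have norm at most $\delta$. Define
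$$\Psi(x)=(F'(x)/\epsilon,\ x'').$$
The adjugate of $D\Psi$ has norm at most $C(L/\epsilon)^q$ almost everywhere, and the same bound holds for mollifications of $\Psi$. We claim that, almost everywhere in $E$,
$$\det D\Psi\ge1,\qquad\|DF\,(D\Psi)^{-1}\|\le14\epsilon.\tag{3.9}$$

If $q=0$, then $\Psi$ is the identity and this is clear. Otherwise $\det D\Psi=\epsilon^{-q}\det M\ge1$. Let $|D\Psi\,v|\le1$. Then $|DF'v|\le\epsilon$ and $|v''|\le1$, so $|v'|\le(\epsilon+\delta)/\delta$ and $|v|\le2$. Since $s_j(DF)\le\epsilon$, there is a matrix $Y$ of rank at most $q$ within $\epsilon$ of $DF$. Its first block has an inverse of norm at most $2/\delta$, and the block below has norm at most $3\delta/2$. Its two groups of rows therefore satisfy $Y''=RY'$ with $\|R\|\le3$. Now $|Y'v|\le3\epsilon$, whence $|Yv|\le12\epsilon$ and $|DF\,v|\le14\epsilon$.

*Step 2. An isoperimetric inequality.* Let $\nu$ be the image under $F$ of $\mathcal H^n$ restricted to $\partial^*E$. For $c\in R^n$ put
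$$V(\rho)=\int_{E\cap\{|F-c|\le\rho\}}\det D\Psi\,dx .$$
We claim that
$$V(\rho)^{n/(n+1)}\le C\Big[\frac\epsilon\rho V(2\rho)+\Big(\frac L\epsilon\Big)^q\nu(B(c,2\rho))\Big].\tag{3.10}$$

Take a smooth $\phi:R^n\to[0,1]$, supported in $B(c,2\rho)$ and equal to one on $B(c,\rho)$, with $|\nabla\phi|\le2/\rho$. Put $u=\phi\circ F$ and
$$N(y)=\sum_{x\in E,\ \Psi(x)=y}u(x).$$
For a smooth compactly supported vector field $\xi$ with $|\xi|\le1$, the area formula gives
$$\int N\operatorname{div}\xi\,dy=\int_Eu\,(\operatorname{div}\xi)(\Psi)\det D\Psi\,dx .$$
For smooth $\Psi$ we have the identity $(\operatorname{div}\xi)(\Psi)\det D\Psi=\operatorname{div}(\operatorname{adj}D\Psi\ \xi(\Psi))$. Apply it to mollifications of $\Psi$, integrate by parts on $E$, and pass to the limit by dominated convergence. The last integral is then seen to be at most
$$\int_E|\nabla\phi(F)|\,\|DF\operatorname{adj}D\Psi\|\,dx+C(L/\epsilon)^q\int_{\partial^*E}u\,d\mathcal H^n .$$
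By (3.9), the total variation of $N$ is thus bounded by the right side of (3.10). On the other hand $N\ge N_0$, where $N_0(y)$ counts the preimages of $y$ under $\Psi$ in $E\cap\{|F-c|\le\rho\}$. Since $N_0$ is integer valued,
$$\int N^{(n+1)/n}\ge\int N_0=V(\rho).$$
Now (B) gives (3.10).

*Step 3. The choice of a scale.* Let $c=F(x)$ with $x\in Z$, and put $m(\rho)=(\epsilon/\rho)^{n+1}V(\rho)$. Then (3.10) becomes
$$m(\rho)^{n/(n+1)}\le C_1\big[m(2\rho)+L^q\epsilon^j\rho^{-n}\nu(B(c,2\rho))\big],$$
where $C_1$ depends only on $n$.

Since $V$ is bounded, $m(\rho)\to0$ as $\rho\to\infty$. Also $m(\rho)\to\infty$ as $\rho\to0$. To see this, fix any $\Lambda>0$, and consider the cylinder centered at $x$ with radius $\rho/(2L)$, length $\Lambda\rho$ and axis in $\ker A_x$. For small $\rho$ it lies in $\{|F-c|\le\rho\}$ and $E$ fills at least half of it. Its volume is a fixed multiple of $\Lambda\rho^{n+1}$, and $\Lambda$ is arbitrary.

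With $\beta=(2C_1)^{-(n+1)}$ there is consequently a $\rho$ such that $m(\rho)\ge\beta>m(2\rho)$. Since $\beta^{n/(n+1)}=2C_1\beta$, for this $\rho$ we have
$$L^q\epsilon^j\,\nu(B(c,2\rho))\ge\beta\rho^n .$$
The mass of $\nu$ is $\operatorname{per}E$, so (D) yields (3.8).

*Step 4. Summation.* By (A), almost every point of $\partial^*(E_i\cap W)$ either lies in $\partial^*E_i$, or lies in $\partial^*W$ and is a density point of $E_i$. Summing (3.8) over the pieces gives
$$|F(Z_{j,k})|\le CL^q\epsilon^j\Big(\operatorname{per}W+\sum_i\operatorname{per}E_i\Big).$$
Take the infimum over $W$, and then the lower limit as $\epsilon\to0$ with $k$ fixed. We obtain $|F(Z_{j,k})|\le CL^q\omega_j$. The sets $Z_{j,k}$ increase to $Z_j$, and the lemma follows.

Our last lemma shows that a loss of rank by one causes no branching, whatever the size of $\omega_1$.

**3.11. [Lemma]** For almost every $c$, no triod in $F^{-1}(c)$ has its center in $Z_1$.

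Let $c$ be as in Lemma 3.6, and suppose that $x\in Z_1$ is such a center. For large $k$, the piece $E\in\mathcal E_k$ of density one at $x$ has a matrix $A$ with $s_2(A)\ge3\delta_k$. By Lemma 3.6, a smaller triod lies in a set $U=U(E,\rho)\cap\bar B$, where $\rho$ is rational and $B$ is a ball with rational center and radius, of diameter at most $\rho/2$. There are countably many such sets $U$. It suffices to show, for each of them, that the set $Y$ of values $c$ for which $U\cap F^{-1}(c)$ contains a triod is null.

The set $Y$ is measurable. In the complete separable space of continuous maps $\gamma$ from a fixed triod into $U$, the one-to-one maps form a $G_\delta$ set, and those with $F\circ\gamma$ constant form a closed set. Thus $Y$ is a continuous image of a Borel set.

Use the coordinates of Step 1 with $q=n-1$, so that $x''\in R^2$. If $y,z\in U$ satisfy $F'(y)=F'(z)$ and $y''=z''$, then (3.5) gives $3\delta_k|y-z|\le2\delta_k|y-z|$, and $y=z$. So for fixed $c'\in R^{n-1}$, the projection $y\mapsto y''$ embeds the compact set $U\cap\{F'=c'\}$ in the plane. Triods belonging to different values $(c',c_n)$ project to disjoint triods. By (E), only countably many $c_n$ have $(c',c_n)\in Y$, and Fubini's theorem proves the lemma.

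We can now assemble the proof of Theorem 3.4. Part (a) follows from Lemmas 3.6 and 3.7 and Theorem 3.3.

For (b), exclude the values in $F(Z_2\cup\dots\cup Z_n)$, whose measure is bounded by Lemma 3.7, and the null sets of Lemmas 3.6 and 3.11. By (C) we may also assume that $F^{-1}(c)$ has finite length and that $Z_1\cap F^{-1}(c)$ has length zero. Every solution outside $Z_1$ is regular. In particular the boundary solutions are regular, hence isolated in $\partial P$ by Lemma 3.2, and finite in number.

A regular solution is neither a component by itself nor the center of a triod. So the one-point components lie in $Z_1$, and there are no triods. By (E), each other component is an arc or a simple closed curve. There are countably many of these, since each has positive length. By Lemma 3.2 they can meet $\partial P$ only at the ends of arcs. It remains to show that both ends of each arc lie on $\partial P$. This is Lemma 5.3 below, whose proof does not use Theorem 3.4.

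## 4. Examples of Mappings Covered by the Theorem

We now estimate the numbers $\omega_j$ for three classes of mappings.

### Example I

Given an $\epsilon$-subdivision, let $W$ be the union of the pieces with $s_j(A_i)\le2\epsilon$. Then $s_j(DF)\le3\epsilon$ almost everywhere in $W$, and $s_j(DF)>\epsilon$ almost everywhere in $P\setminus W$. Hence $w_j(3\epsilon)\le S(\epsilon)$. If $\liminf\epsilon^jS(\epsilon)$ is finite, it follows that $\omega_j\le3^j\liminf\epsilon^jS(\epsilon)$ and that $\omega_i=0$ for $i>j$. This gives the following result.

**4.1. [Theorem]** For a nearly piecewise linear mapping, the exceptional sets in Theorem 3.4(a) and (b) have measure at most
$$CL^{n-1}\liminf_{\epsilon\to0}\epsilon S(\epsilon)\qquad\text{and}\qquad CL^{n-2}\liminf_{\epsilon\to0}\epsilon^2S(\epsilon)$$
respectively.

For instance, suppose that $F$ is Lipschitz and is affine on each of countably many disjoint sets which cover almost all of $P$ and have finite total perimeter. Grouping together sets with nearly equal matrices shows that $S$ is bounded, so almost every value is regular.

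### Example II

Say that $F$ is of *class $V_p$*, where $p\ge1$, if there is a bounded vector-valued function $g$ of bounded variation on $R^{n+1}$ such that
$$\|DF(x)-DF(y)\|^p\le|g(x)-g(y)|$$
for all $x,y$ in a subset $P_0$ of $P$ of full measure. These classes are vector spaces, and they increase with $p$.

The class $V_1$ contains the Lipschitz mappings whose Jacobian has bounded variation in each cell; take $g=DF$ on $P$ and $g=0$ elsewhere. These include the mappings which are $C^{1,1}$ in each cell, and those whose coordinates are differences of convex functions on $R^{n+1}$. The class $V_2$ also contains the continuous mappings which are $C^{1,1/2}$ in each cell. For these, let the coordinates of $g$ on $P$ be large multiples of the coordinates of $x$ and of the indicator functions of the cells.

**4.2. [Theorem]** A mapping of class $V_p$ is nearly piecewise linear, and $\omega_j=0$ for all $j\ge p$. Consequently the conclusion of 3.4(a) holds for almost every $c$ in class $V_1$, and that of 3.4(b) for almost every $c$ in class $V_2$.

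For the first assertion, cut the range of each coordinate of $g$ at finitely many closely spaced levels whose superlevel sets have finite perimeter. By (B) almost every level will do.

For the second, observe that $s_j(DF)=\psi\circ g$ on $P_0$, where $|\psi(a)-\psi(b)|\le|a-b|^{1/p}$. Extend $\psi$ by continuity to the compact closure of $g(P_0)$, and let $Y$ be its zero set. If $Y$ is empty, the empty set is an enclosure. Otherwise put
$$W_t=\{x\in P:\operatorname{dist}(g(x),Y)<t\}.$$
Almost everywhere in $W_t$ we have $s_j(DF)\le t^{1/p}$, and by compactness $s_j(DF)$ is bounded away from zero on $P_0\setminus W_t$. The function $\operatorname{dist}(g,Y)$ has finite total variation, so $\int_0^1\operatorname{per}W_t\,dt<\infty$. Hence $t\operatorname{per}W_t\to0$ along some sequence $t\to0$. With $\epsilon=t^{1/p}$ this gives $\liminf\epsilon^pw_j(\epsilon)=0$, as required.

### Example III

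Definition 2.2 involves only the singular values of the Jacobian. Let $F$ be any nearly piecewise linear mapping, for instance any $C^1$ mapping. Suppose that the scalar function $s_j(DF)^j$, extended by zero outside $P$, has bounded variation. The last argument, with $W_t=\{x\in P:s_j(DF)^j<t\}$, shows that $\omega_j=0$.

For two equations in three variables, therefore, the conclusion of 3.4(b) holds for almost every $c$ as soon as $F$ is $C^1$ and $\|DF\|^2$ has bounded variation.

## 5. The Index of a Boundary Solution

Call a solution $x\in\partial P$ *simple* if $P$ is, near $x$, a half-space bounded by $x+H$, and the restriction of $F$ to $x+H$ has a nonsingular derivative $T$ at $x$. Regular boundary solutions are simple. The following definition is that of [7], with $T$ in place of the matrix of a piece.

**5.1. [Definition]** Let $b^1,\dots,b^n$ be a basis of $H$, and let $e$ point into $P$. The *index* of the simple solution $x$ is the sign of
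$$\det(Tb^1,\dots,Tb^n)\cdot\det(b^1,\dots,b^n,e).$$

Eaves and Scarf proved that, for a piecewise linear mapping and a value regular in their sense, the indices of the boundary solutions add up to zero [7, Theorem 5.6]. We localize this statement to one component.

**5.2. [Lemma]** Let $F$ be continuous on a polyhedron $P$, with finitely many solutions on $\partial P$. Let $X$ be a component of $F^{-1}(c)$ whose points on $\partial P$ are all simple. Then their indices add up to zero.

A component of a compact set is the intersection of the relatively open and closed sets containing it. So there is such a set $Y\supset X$ in $F^{-1}(c)$ with $Y\cap\partial P=X\cap\partial P$. Triangulate $P$ so finely that no simplex meets both $Y$ and the remaining solutions, and let $P'$ be the union of the $(n+1)$-simplices meeting $Y$. This polyhedron is a neighborhood of $Y$ in $P$. The solutions on $\partial P'$ are therefore exactly the points of $X\cap\partial P$.

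At each such point $x$, extend $T$ linearly to $R^{n+1}$. In a small neighborhood of $x$, use a cutoff function to replace $F(y)$ by a convex combination of $F(y)$ and $c+T(y-x)$, equal to the latter near $x$. On $x+H$ the two differ by $o(|y-x|)$, so no new boundary solution appears. Now interpolate linearly on a fine triangulation of $P'$. The resulting mapping still equals $c+T(y-x)$ near each $x$, and has no other solution on $\partial P'$.

Finally replace $c$ by a nearby value which is regular in the sense of [7]. Each boundary solution moves slightly and keeps its index, and no others appear. The theorem just quoted proves the lemma.

**5.3. [Lemma]** Suppose there are finitely many solutions on $\partial P$. Let a component $X$ of $F^{-1}(c)$ be an arc which meets $\partial P$ at most in its ends, and which contains a regular solution $x$ interior to $P$. Then both ends of $X$ lie on $\partial P$.

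Suppose that an end $a$ is interior to $P$. By Lemma 3.2, $x$ is not an end, and near $x$ the solutions form a graph $x+\gamma(t)+te$ with $|\gamma(t)|\le\Lambda|t|$ for some $\Lambda>0$. Choose the sign of $e$ so that increasing $t$ leads away from $a$ along $X$. For small $h$, remove from $P$ the open box
$$\{x+u+te:\ u\in H,\ |u|_\infty<2\Lambda h,\ 0<t<h\},$$
where $|u|_\infty$ refers to orthonormal coordinates in $H$.

What remains is a polyhedron with two additional boundary solutions. The subarc from $a$ to $x$ is a component of its solution set. This component meets the boundary only at $x$, which is simple, contradicting Lemma 5.2.

In the proof of Theorem 3.4(b), each arc has positive length and so contains a regular interior solution. That proof is now complete. Lemma 5.2 also gives the index theorem.

**5.4. [Theorem]** For every value $c$ satisfying the conclusion of Theorem 3.4(a) or (b), the two ends of each path have opposite indices. The indices of all boundary solutions therefore add up to zero.

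## 6. Two Applications

The first application explains what conclusion (b) means for computation. The second uses the index to show that our hypotheses cannot be relaxed.

### Application I

When $F$ is replaced by piecewise linear approximations, the limit of the computed path does not depend on the triangulations used.

**6.1. [Theorem]** Let $c$ satisfy the conclusion of Theorem 3.4(b). Let $F_k\to F$ uniformly and $c_k\to c$. Let $X_k$ be a path in $F_k^{-1}(c_k)$ with ends $a_k$ and $b_k$, where $a_k\to a$ and the $b_k$ stay outside a neighborhood of $a$. Then $X_k$ converges in the Hausdorff distance to the path of $F^{-1}(c)$ which starts at $a$, and $b_k$ converges to its other end.

Indeed, any limit of a subsequence of the $X_k$ is a continuum in $F^{-1}(c)$ containing $a$ and a second boundary point. It lies in the path through $a$ and contains both its ends, so it is the whole path. Every limit point of the $b_k$ is then the other end.

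### Application II

**6.2. [Theorem]** For each of the following properties there is a Lipschitz mapping of $[-1,1]^{n+1}$ into $R^n$ which has it. In each case $c$ ranges over all of $(-1,1)^n$.

1. $S(\epsilon)=O(1/\epsilon)$, and the solution set has infinitely many components.
2. For $n\ge2$: $S(\epsilon)=O(1/\epsilon^2)$, and some component of the solution set is neither a path, a loop nor a point.
3. Outside a null set the Jacobian takes finitely many values, all of rank $n$, so that every $\omega_j$ is zero. Nevertheless the solution set behaves as in 1 if $n=1$, and as in 2 if $n\ge2$.

Property 3 shows that near piecewise linearity cannot be omitted from Theorem 3.4.

Passing from $F(x)$ to $(F(x),y)$, with $y\in[-1,1]$, raises $n$ by one. It preserves the order of growth of $S$, the condition on the Jacobian in 3, and the shape of the solution sets. We may therefore take $n=1$ or $n=2$.

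*The construction.* Let $Q=[-1,1]^{n+1}$ and $I=[-1,1]^n$, and let $1/\lambda$ be a large integer. Divide $I$ into $(2/\lambda)^n$ cubes of half-side $\lambda/2$, with centers $c_i$. Since $\lambda$ is small, there is room for the same number of disjoint cubes $Q_i=x_i+\lambda Q$ in the interior of $Q$. Let $\Omega$ be $Q$ with their interiors removed. Put $\mu=\lambda/2$ for properties 1 and 2, and $\mu=\lambda$ for property 3.

We shall choose a piecewise linear map $h$ on $Q$, and a piecewise linear map $\Phi$ on $\Omega$ such that
$$\Phi(x)=h(x),\qquad\Phi(x_i+\lambda x)=c_i+\mu h(x)\qquad(x\in\partial Q).$$
Given these, put $F_0=h$. Define $F_{k+1}$ to be $\Phi$ on $\Omega$, and put $F_{k+1}(x_i+\lambda x)=c_i+\mu F_k(x)$ for $x\in Q$. These maps are continuous, have a common Lipschitz constant $L$ because $\mu\le\lambda$, and converge uniformly to a map $F$.

The $k$-th generation of nested cubes consists of $(2/\lambda)^{nk}$ cubes of half-side $\lambda^k$. Their total perimeter is $2^{nk}\operatorname{per}Q$, and their total volume tends to zero.

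If $\mu=\lambda/2$, then $\|DF\|\le2^{-k}L$ on these cubes. Together with the simplices of linearity of the earlier generations they form a $2^{-k}L$-subdivision of area $O(2^{nk})$. Hence $S(\epsilon)=O(\epsilon^{-n})$. In this case put $A_0=0$.

If $\mu=\lambda$, then almost everywhere $DF$ is one of the finitely many matrices of $\Phi$. Choose a matrix $A_0$, as small as we please, whose sum with each of them has rank $n$.

In both cases our example is $G(x)=F(x)+A_0x$, with $|A_0x|<\mu/2$ on $Q$. It satisfies
$$G(x_i+\lambda x)=c_i+A_0x_i+\mu G(x).$$
Given $c\in I$, select $i$ with $|c-c_i|_\infty\le\lambda/2$. The solution set of $G=c$ in $Q_i$ is then a reduced copy of the solution set in $Q$ for the value $(c-c_i-A_0x_i)/\mu$, which again lies in $I$. Repeating the selection produces cubes
$$Q=Q^0\supset Q^1\supset Q^2\supset\cdots$$
which shrink to a point $x(c)$.

*The case $n=1$.* Take $h=2$, and any $\Phi$ which equals $-2$ at some point of $\Omega$. For $c\in I$, the function $G-c$ is positive on $\partial Q$ and changes sign in the connected set $\Omega$. So for every $k$ there is no solution on $\partial Q^k$, and there is one in $Q^k\setminus Q^{k+1}$. The solution set has infinitely many components.

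*The case $n=2$.* Write $x=(z,t)$, with $z\in I$ regarded as a complex number. Start from the map $z^2-\frac14$. Replace it by its linear part near its two zeros and interpolate, as in the proof of Lemma 5.2, and then multiply by a large constant. We obtain a piecewise linear map $h(z)$ such that $h^{-1}(2I)$ consists of two squares interior to $I$, on each of which $h$ is affine with positive determinant. Put $h(z,t)=h(z)$.

For $c\in I$ and small $A_0$, the equation $G=c$ has no solution on the lateral faces of $Q$. It has exactly two on the bottom face, both simple and of the same index, and exactly two on the top face, of the opposite index.

We choose $\Phi$ so that each $Q_i$ is the only opening in a wall. Take small cubes $Q_i'=(0,t_i)+\lambda'Q$ interior to $Q$, with disjoint ranges of height. There is a homeomorphism $\Theta$ of $Q$, equal to the identity on $\partial Q$, which carries each $Q_i'$ onto $Q_i$ by a translation and a positive dilation. One obtains it by shrinking the cubes, moving them one at a time along polygonal routes which avoid the others, and expanding them again. The walls are the disjoint annuli
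$$D_i=\{\Theta((1-\tau+\tau\lambda')\zeta,\ t_i):\ \zeta\in\partial I,\ 0\le\tau\le1\}\subset\Omega .$$

On $D_i$ prescribe the value
$$(1-\tau)h(\zeta)+\tau(c_i+\mu h(\zeta)),$$
which agrees with the data on $\partial\Omega$. Suppose that $c\in I$ and $|c-c_i|_\infty\le\lambda/2$. The prescribed value minus $c$ equals $(1-\tau+\tau\mu)(h(\zeta)-\bar c)$, where $\bar c$ is a convex combination of $c$ and $(c-c_i)/\mu$ and so lies in $I$. Since $h(\zeta)\notin2I$, this difference has norm at least $\mu$.

Extend the data continuously to $\Omega$. Let $\Phi$ be a piecewise linear interpolation of the extension, with the same boundary values and with error less than $\mu/2$. Then $G=c$ has no solution on the wall $D_i$ of the selected cube.

Consider an arc of solutions from the bottom of $Q$ to the top. The closed sets
$$X^\pm=\Theta\big(\{x\in Q:\pm(t-t_i)\ge0\}\setminus\operatorname{int}Q_i'\big)$$
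cover $Q\setminus\operatorname{int}Q_i$ and intersect in $D_i$. Between its last visit to $X^-$ and its next visit to $X^+$, the arc therefore runs inside $Q_i$, from the lower half of $\partial Q_i$ to the upper half. There are no solutions on the lateral faces of $Q_i$, so this subarc joins the bottom of $Q_i$ to the top. By induction the arc meets every $Q^k$, and hence contains $x(c)$.

If all components were paths, loops or points, Lemma 5.2 would force the two bottom solutions to lie on two disjoint paths ending on the top face. Both would contain $x(c)$, which is impossible. This proves Theorem 6.2.

We can now say exactly which bounds on the area of subdivisions guarantee each conclusion.

**6.3. [Theorem]** Let $\sigma$ be any positive real function on $(0,1)$. Consider all Lipschitz mappings from polyhedra in $R^{n+1}$ into $R^n$ such that $S(\epsilon)\le\sigma(\epsilon)$ for all small $\epsilon$.

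1. Each of them has, for almost every $c$, a finite disjoint union of paths and loops as its solution set if and only if $\liminf_{\epsilon\to0}\epsilon\,\sigma(\epsilon)=0$.
2. Let $n\ge2$. Each of them has, for almost every $c$, only paths, loops and points as components of its solution set if and only if $\liminf_{\epsilon\to0}\epsilon^2\sigma(\epsilon)=0$.

Sufficiency follows from Theorem 4.1. For necessity, let $j$ be $1$ or $2$, and suppose that $\sigma(\epsilon)\ge a\epsilon^{-j}$ for some $a>0$ and all small $\epsilon$. Multiplying a mapping by a constant $\kappa>0$ replaces $S(\epsilon)$ by $S(\epsilon/\kappa)$. So for small $\kappa$, the corresponding multiple of the mapping with property $j$ in Theorem 6.2 obeys the bound $\sigma$, and it violates the conclusion for every $c$ in $(-\kappa,\kappa)^n$.
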